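# Near-Tight Saw-Tooth Bounds in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lower bounds on the cost of reaching a goal that follow from finitely many samples of a deterministic Lipschitz system with non-negative costs. The saw-tooth envelope of the samples is the best possible bound on the cost of one action. Search algorithms back up such bounds one step at a time, and so never use the fact that the same transition function acts at every step. We determine what this fact is worth in the maximum norm. Any complete plan that step-by-step reasoning cannot exclude can be shortened, at no extra cost, to a plan in a single system that fits all the samples and whose transition Lipschitz constants are larger by the factor $3+2\sqrt2$. This factor is independent of the plan length, the dimension and the samples. It is best possible whenever the transition's Lipschitz constant in the state exceeds 1 and the dimension may grow. In fixed dimension, with a box as the goal, it can be approached in polynomial time. Achieving any factor below 3 is NP-hard, already with four state variables.

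## Introduction

A planner that claims near-optimality must rule out plans it has never tried. In continuous domains this is usually done by Lipschitz continuity. Ieong *et al.* (2007) place a cone under each sampled cost, keep the envelope of the cones in a *saw-tooth function*, and pass bounds up a search tree with slopes that grow with the depth. We ask whether backups of this kind extract all that the samples have to say. Two examples show what is at stake.

Suppose an engineer has a log of simulated rover commands, and wants to prove that every way of parking uses at least a given amount of energy. She backs up Lipschitz bounds and obtains too small a number. Should she run more simulations, or could a better argument succeed with the log she has?

A better argument is conceivable. Take a one-dimensional map with Lipschitz constant 1, sampled at $T(0)=0$. A backup allows the move $1\mapsto-1$ early in a plan and the move $1.1\mapsto1.1$ later on. No map of slope less than 21 makes both moves, so this plan could be dismissed. On the other hand, the shortcut $1\mapsto1.1$ needs only slope 1.1. A long plan may require many shortcuts, and these may conflict with one another.

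Our main contribution is to show that, for complete plans in the maximum norm, all conflicts can be resolved by multiplying the transition's Lipschitz constants by
$$\lambda^*=3+2\sqrt2\approx5.83,$$
and that no smaller factor works in all dimensions. We also give a polynomial-time backup algorithm in fixed dimension, and show that achieving a factor below 3 is NP-hard.

Earlier work comes from two directions: Lipschitz methods and robust planning.

The saw-tooth is due to Piyavskii (1972) and Shubert (1972), and its tightness at a single point is classical (McShane 1934; Milanese & Novara 2004). The number of samples needed to certify a one-step optimum is well understood (Bachoc, Cesari, & Gerchinovitz 2021; Zhao 2026). Over several steps, Lipschitz bounds have been propagated to obtain regret guarantees (Yang, Ni, & Wang 2019) and enclosures of reachable sets (Djeumou *et al.* 2020; Huang *et al.* 2026). We know of no earlier comparison, uniform in the horizon, between a propagated bound and the best bound that the same samples permit.

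In robust planning, choosing the uncertain outcome separately at each state and action is called rectangularity (Iyengar 2005; Nilim & El Ghaoui 2005). Optimistic planners make the same choice (Curi, Berkenkamp, & Krause 2020). General non-rectangular problems are NP-hard (Wiesemann, Kuhn, & Rustem 2013). The Lipschitz interpolants of a sample set form a particular non-rectangular family, and we find the exact price of relaxing it.

Our proofs borrow three ideas. Shortcutting an orbit at a near return is familiar from closing and connecting lemmas (Pugh 1967; Hayashi 1997). A similar second-order recurrence gives the feedback threshold $3/2+\sqrt2$ of Xie and Guo (2000). Our reduction adapts the one for paths with forbidden pairs (Gabow, Maheshwari, & Osterweil 1976).

We first define the bounds to be compared, then describe the algorithm and prove the guarantees. We end with the questions that remain open.

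## Model & Terminology

We use the model of Ieong *et al.* (2007), leaving the heuristic aside until Corollary 1. Unless stated otherwise, $\|\cdot\|$ is the maximum norm.

**Definition 1.** A *planning problem* consists of

- compact boxes $\mathcal S\subset\mathbb R^n$ of states and $\mathcal A\subset\mathbb R^m$ of actions, with non-empty interiors;
- an open goal set $\mathcal G\subset\mathcal S$ and a starting state $s_0\notin\mathcal G$;
- a transition function $T:X\to\mathcal S$ and a cost function $C:X\to\mathbb R_+$, where $X=\mathcal S\times\mathcal A$. ◁

A sequence of actions is a *complete plan* if it leads from $s_0$ into $\mathcal G$. Its cost is the sum of the costs of its steps.

Fix positive constants $t_s,t_a,c_s,c_a$. For $x=(s,a)$ and $x'=(s',a')$, let
$$\rho(x,x')=t_s\|s-s'\|+t_a\|a-a'\|,\qquad \rho_C(x,x')=c_s\|s-s'\|+c_a\|a-a'\|.$$

**Assumption 1.** A complete plan exists. For all $x,x'$, we have $\|T(x)-T(x')\|\le\rho(x,x')$ and $|C(x)-C(x')|\le\rho_C(x,x')$. ◁

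We know $T$ and $C$ only on a finite non-empty set $Q\subset X$ of *samples*.

**Definition 2.** For $\lambda,\nu\ge1$, a *$(\lambda,\nu)$-model* is a pair $T':X\to\mathcal S$, $C':X\to\mathbb R_+$ that agrees with $T,C$ on $Q$ and satisfies
$$\|T'(x)-T'(x')\|\le\lambda\rho(x,x'),\qquad |C'(x)-C'(x')|\le\nu\rho_C(x,x').$$
We write $B(\lambda,\nu)$ for the infimum cost of a complete plan over all such models. ◁

Thus $B(1,1)$ is the best lower bound that any argument can deduce from the samples and the constants. What they say about a single step is captured by the saw-tooth and the set of possible successors:
$$M(x)=\max\Big\{0,\ \max_{q\in Q}\big(C(q)-\rho_C(x,q)\big)\Big\},$$
$$F(x)=\{s\in\mathcal S:\|s-T(q)\|\le\rho(x,q)\text{ for all }q\in Q\}.$$

**Definition 3.** A *loose plan* is a sequence $x_i=(s_i,a_i)$, $0\le i\le\ell$, starting at $s_0$, together with a final state $s_{\ell+1}\in\mathcal G$, such that $s_{i+1}\in F(x_i)$ for all $i$. Its *price* is $\sum_iM(x_i)$. The *backup bound* $W$ is the infimum price of a loose plan. ◁

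We use one classical result (McShane 1934): a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extending and truncating each coordinate gives the same statement for maps into a box.

The function $M$ agrees with the samples and is the least cost function of any $(1,1)$-model. By the extension theorem, each point of $F(x)$ is the successor of $x$ in some $(1,1)$-model. Hence $W$ is exactly the best bound that stays valid when a different model may act at each step. Chaining one Lipschitz inequality per step, as in Lemma 1 of Ieong *et al.*, is valid for such time-varying systems, so a sound bound obtained that way from the sampled transitions and costs cannot exceed $W$.

## Algorithm

The algorithm approximates $W$. A second procedure turns a loose plan into a system that shows why the bound cannot be raised.

### Data Structure

Ieong *et al.* bound a cone over a hyper-rectangle by its value at the farthest vertex. We do the same for transitions. We cover $X$ by closed boxes called *cells*, and store for each cell $R$:

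- $R.states$: the projection of $R$ to $\mathcal S$;
- $R.cost=\max\{0,\max_q(C(q)-\max_{x\in R}\rho_C(x,q))\}$;
- $R.next=\{s\in\mathcal S:\|s-T(q)\|\le\max_{x\in R}\rho(x,q)\text{ for all }q\}$, which is a box.

### Base algorithm

Given $\delta\in(0,1]$, let
$$\kappa=\max\Big\{\frac{t_s+t_a}{\min(t_s,t_a)},\frac{c_s+c_a}{\min(c_s,c_a)}\Big\},\qquad\theta=\delta/\kappa.$$
Let $\sigma$ be the minimum of the longest edge of $\mathcal A$ and all distances between distinct samples.

**Main Algorithm** Certify($\delta$)

```
cells ← {X}
⟨ 1. refine the cells ⟩
⟨ 2. back up the bounds ⟩
return L
```

⟨ 1. refine the cells ⟩

```
while some cell R has diam R > max(θ·dist(R,Q), θ²σ/(8κ)) do
    halve R along its longest edge (lowest index on ties)
end while
```

⟨ 2. back up the bounds ⟩

```
draw an edge R → R' whenever R.next meets R'.states
L ← least sum of cell costs along a path from a cell whose
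    states contain s_0 to a cell whose next meets G
```

### Handling conflicts between steps

Fix $\mu>1$. We say that $x$ *covers* $x'$ if $\rho(x',q)\le\mu\rho(x,q)$ for every $q\in Q$. In that case, any successor allowed at $x'$ is allowed at $x$ once the constants are multiplied by $\mu$. Every point covers itself.

⟨ shortcut a loose plan ⟩

```
i ← 0
while i ≤ ℓ do
    j ← largest index such that x_i covers x_j
    output the pair (x_i, s_{j+1})
    i ← j + 1
end while
```

Each output pair $(x,y)$ is read as the instruction $T'(x)=y$. Followed in order, the instructions lead from $s_0$ to $s_{\ell+1}$.

## Formal guarantees

**Theorem 1.** *For every problem and sample set, $B(\lambda^*,1)\le W\le B(1,1)$.*

**Theorem 2.** *Main Algorithm returns $L$ with $B\big((1+\delta)\lambda^*,1+\delta\big)\le L\le B(1,1)$. If $n,m,\delta$ and the four constants are fixed, all data are rational, and $\mathcal G$ is a box, it runs in polynomial time.*

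**Theorem 3.** *Let $t_s>1$, $1\le\lambda<\lambda^*$ and $\nu\ge1$. There are problems and sample sets with $W=0$ and $B(\lambda,\nu)$ arbitrarily large. One can take $m=1$ and $n=k+3$, for any $k\ge1$ with $\lambda\cdot6^{2^{-k}}<\lambda^*$.*

**Theorem 4.** *Fix rational constants with $t_s>1$, and fix $1\le\lambda<3$ and $\nu\ge1$. Given the samples, it is NP-hard to distinguish $B(1,1)=0$ from $B(\lambda,\nu)\ge1$, even when $n=4$, $m=1$ and $\mathcal G$ is a box.*

Theorem 1 says that any claimed bound above $W$ is false for some system with the same samples and transition constants at most $\lambda^*$ times the stated ones. Theorem 3 shows why the loss must be measured in the Lipschitz constants: measured in cost, it is unbounded.

We need three lemmas. The first describes the shortcuts.

**Lemma 1.** *Every output pair $(x,y)$ satisfies $\|y-T(q)\|\le\mu\rho(x,q)$ for all $q\in Q$. For any two output pairs $(x,y)$ and $(x',y')$, some $q\in Q$ satisfies*
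$$\rho(x,x')\ge\frac{\mu-1}{\mu+1}\big(\rho(x,q)+\rho(x',q)\big)>0.$$

*Proof.* For the pair $(x_i,s_{j+1})$ we have $\|s_{j+1}-T(q)\|\le\rho(x_j,q)\le\mu\rho(x_i,q)$. If $x'$ is output after $x$, then $x$ does not cover $x'$, so $\rho(x',q)>\mu\rho(x,q)$ for some $q$. This rearranges to
$$\rho(x',q)-\rho(x,q)>\frac{\mu-1}{\mu+1}\big(\rho(x,q)+\rho(x',q)\big)>0,$$
and the left side is at most $\rho(x,x')$. □

The second lemma says that the cells lose little.

**Lemma 2.** *After Step 1, for every cell $R$ and $s\in R.states$ there is a point $x'=(s,a)\in X$ such that $\rho(x,q)\le(1+\delta)\rho(x',q)$ and $\rho_C(x,q)\le(1+\delta)\rho_C(x',q)$ for all $x\in R$ and $q\in Q$.*

*Proof.* Each of $\rho,\rho_C$ lies between $\alpha\|\cdot\|$ and $\kappa\alpha\|\cdot\|$ for its own $\alpha>0$. So for a given $q$ it suffices that $\|x-x'\|\le\theta\|x'-q\|$. If $\operatorname{diam}R\le\theta\operatorname{dist}(R,Q)$, any $x'\in R$ with state $s$ will do.

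Otherwise $\operatorname{diam}R\le\theta^2\sigma/(8\kappa)$, and all of $R$ lies within $\theta\sigma/(4\kappa)$ of a sample $q_0$. Choose $a$ at distance $\theta\sigma/4$ from the action of $q_0$. Then $\|x'-q_0\|=\theta\sigma/4\ge\kappa\|x-q_0\|$, which settles $q_0$. For every other sample, $\|x-x'\|\le\theta\sigma/2\le\theta\|x'-q\|$. □

The third lemma reduces Theorems 3 and 4 to a finite puzzle.

**Definition 4.** A *maze* has *teeth* $0,\dots,N$ and a bound $U\ge1$. A *position* is a tooth with a height in $[1,U]$. There are finitely many *doors* $(i,v)$, where $i\ge1$, $v\in\mathbb R^k$ and $1\le\|v\|\le U$. Each door leads to a position, its *destination*. The only destination on tooth 0 is the *exit*, at height 1. The *start* is a position on another tooth.

A *move* uses a door $(i,v)$ from a height $h>0$ on tooth $i$. A *run* is a sequence of moves that begins at the start and ends with a door leading to the exit. Each move after the first is made on the tooth of the previous destination, at or below its height. The run is *full* if these heights are always equal. ◁

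Informally, a height is a distance from the samples, and a door is a deviation from the sampled successor. We consider two conditions on runs:
$$\|v\|\le\lambda h+\eta\quad\text{for every move,}\tag{R1}$$
$$\|v-v'\|\le\lambda|h-h'|+\eta\quad\text{for any two moves on the same tooth.}\tag{R2}$$
A condition holds *exactly* if it holds with $\lambda=1$ and $\eta=0$.

**Lemma 3.** *Let $t_s>1$, $1\le\lambda\le6$, $\nu\ge1$ and $0<\eta<1$. For every maze there are a problem with $n=k+3$, $m=1$ and a box as goal, and a sample set, such that:*

*(a) if a full run satisfies (R1) exactly, then $W=0$;*

*(b) if a full run satisfies (R1) and (R2) exactly, then $B(1,1)=0$;*

*(c) if no run satisfies (R1) and (R2), then $B(\lambda,\nu)\ge c_s/2$.*

*For fixed $k$, $\nu$ and constants, and rational data, the construction takes time polynomial in the size of the maze, $U$, $1/\eta$, and the reciprocal of the least distance between doors of a tooth.*

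The construction is in the Appendix. Multiplying all states, actions and costs by a common factor preserves the four constants and multiplies $W$ and $B$ by that factor. So $c_s/2$ can be replaced by any positive number.

*Proof (Theorem 1).* A complete plan in a $(1,1)$-model is a loose plan whose price is at most its cost. Hence $W\le B(1,1)$.

Conversely, shortcut any loose plan with $\mu=1+\sqrt2$. For two output pairs and the sample $q$ given by Lemma 1,
$$\|y-y'\|\le\mu\big(\rho(x,q)+\rho(x',q)\big)\le\frac{\mu(\mu+1)}{\mu-1}\,\rho(x,x')=\lambda^*\rho(x,x').$$
By Lemma 1, the same inequality holds between an output pair and a sample, with the smaller factor $\mu$. So the samples and output pairs define a $\lambda^*$-Lipschitz partial map from $(X,\rho)$ to $\mathcal S$. Extend it to $T'$, and let $C'=M$. In this $(\lambda^*,1)$-model the retained actions form a complete plan. Its cost is at most the price of the loose plan, since $M\ge0$. □

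*Proof (Theorem 2).* For $x\in R$ we have $F(x)\subseteq R.next$ and $M(x)\ge R.cost$. Each loose plan therefore gives a path of cells, and $L\le W\le B(1,1)$.

Now take an optimal path $R_0,\dots,R_\ell$. Choose $s_{i+1}\in R_i.next\cap R_{i+1}.states$ for $i<\ell$, and $s_{\ell+1}\in R_\ell.next\cap\mathcal G$. Choose actions by Lemma 2. For the constants multiplied by $1+\delta$, this is a loose plan of price at most $L$. Theorem 1 for those constants gives the other inequality.

Cells obtained by the same number of halvings belong to one grid. If their diameter is $\Delta$, every edge that has been halved has length at least $\Delta/2$. A cell is split only if it comes within $\Delta/\theta$ of a sample, so at most $(4/\theta+2)^{n+m}|Q|$ cells are split per level. There are at most $(n+m)\lceil\log_2(8\kappa\operatorname{diam}X/(\theta^2\sigma))\rceil$ levels of splitting. Step 2 is thus a shortest-path problem of polynomial size with non-negative weights. □

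*Proof (Theorem 3).* Let $P=2^k$ and $\gamma=6^{1/P}$. Choose $\eta\in(0,1)$ with $\Lambda=\gamma\lambda/(1-\eta)<\lambda^*$. List $\{-1,1\}^k$ as $u_0,\dots,u_{P-1}$.

The maze has one tooth besides tooth 0, and starts there at height 1. Its doors are $v_j=\gamma^ju_{j\bmod P}$ for $0\le j\le J$. Door $j<J$ leads to height $\gamma^{j+1}$ on the same tooth, and door $J$ leads to the exit. Using the doors in order at full height satisfies (R1) exactly. By Lemma 3, it remains to show that no run satisfies (R1) and (R2) when $J$ is large.

Suppose one does. For a move with door $v$, put $y=\gamma\|v\|$, which bounds the height of the next move. Since $\|v\|\ge1$, (R1) gives
$$y\le\Lambda h.\tag{1}$$
Doors with different sign vectors satisfy $\|v-v'\|=\|v\|+\|v'\|$. For these, (R2) gives
$$y+y'\le\Lambda|h-h'|.\tag{2}$$

We select a chain of moves backwards, beginning with the last. While the current move has height $h>1$, pass to the earliest move with $y\ge h$. This comes strictly earlier, since the immediately preceding move qualifies. List the chain in time order as $(h_0,y_0),\dots,(h_p,y_p)$, so that $h_0\le1$ and $h_{i+1}\le y_i$.

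The heights increase along the chain. Indeed, for $i<p$, either move $i$ begins the run and has height $1<h_{i+1}$, or its height is at most the $y$ of its predecessor in the run, which is less than $h_{i+1}$.

The $y_i$ increase too, since each selected move has a larger $y$ than every earlier move. By (1), $y_{i+1}\le\Lambda y_i<\gamma^Py_i$. The door indices of consecutive chain moves thus differ by a number between 1 and $P-1$, so (2) applies to them.

Put $h_{p+1}=y_p=\gamma^{J+1}$. Then
$$h_{i+1}+h_{i+2}\le\Lambda(h_{i+1}-h_i)\qquad(0\le i<p).$$
The ratios $r_i=h_{i+1}/h_i$ lie in $(1,\Lambda]$. Since $r+\Lambda/r\ge2\sqrt\Lambda$,
$$r_{i+1}\le\Lambda-1-\Lambda/r_i\le r_i-g,\qquad g=2-(\sqrt\Lambda-1)^2.$$
Here $g>0$, because $\Lambda<(1+\sqrt2)^2$. Hence $p<\Lambda/g$ and $\gamma^{J+1}\le\Lambda^{1+\Lambda/g}$. This fails for large $J$. □

*Proof (Theorem 4).* Take a 3CNF formula with ordered clauses, none containing complementary literals. Let $k=1$ and $U=3$, and let $\eta\le(3-\lambda)/4$ be the reciprocal of an integer.

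For each pair of complementary literal occurrences, make a tooth called a *lock*. It has *climbing doors* $v=1,1+\eta,\dots,3-\eta$, where door $v$ leads to height $v+\eta$ on the same lock. It also has two *sides*:

- The *early side* belongs to the occurrence in the earlier clause. Its entry is at height 1 and its outlet is the door $+3$.
- The *late side* belongs to the other occurrence. Its entry is at height 3 and its outlet is the door $-3$.

For each clause, make a tooth called a *switch*, entered at height 3, with doors $1,2,3$ for the three occurrences. Each of these doors begins a *corridor* through all the sides belonging to its occurrence, with each outlet leading to the next entry. The last door of a corridor leads to the next switch, or to the exit for the last clause. The start is the entry of the first switch.

If the formula is satisfiable, follow the corridor of one true occurrence per clause. No lock is used on both sides. The moves on any visited tooth are either a single move, or the moves with $v=h$ for $h=1,1+\eta,\dots,3$. This full run satisfies (R1) and (R2) exactly.

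Conversely, take a run satisfying (R1) and (R2). Say that it *claims* a side if it first reaches that lock through the door leading to that side's entry. Each visited lock has exactly one claimed side.

*If the early side is claimed, the late outlet is never used.* Suppose otherwise, and let the first use be from height $h\le3$. By (R1), $h\ge(3-\eta)/\lambda>1$. The first stay on the lock contains a positive door $v'$ with $v'+\eta\ge h$: either the stay ends with $+3$, or it climbs to height $h$ and ends with $-3$. The earliest such move has height $h'<h$. By (R2) and (R1),
$$v'+3\le\lambda(h-h')+\eta,\qquad v'\le\lambda h'+\eta.$$
Adding these, and using $v'\ge h-\eta$ and $3\ge h$, gives $(3-\lambda)h\le4\eta\le3-\lambda$. This contradicts $h>1$.

Call the doors in the corridors of clause $j$, other than climbing doors, the *doors of clause $j$*. Fix a clause $j$ other than the last, and consider the first door used that belongs to a later clause. If it were an outlet, its lock would first have been reached through a door of a clause at most $j$. It would then be a late outlet with the early side claimed, which is impossible. So it is a switch door, and its switch was reached by the last door of a corridor of clause $j$.

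Thus for every clause $j$, including the last, there is a first time $\tau_j$ at which the last door of one of its corridors is used. No door of a later clause is used before $\tau_j$.

Up to time $\tau_j$, every used outlet of clause $j$ belongs to a claimed side. For a late side we showed this above. For an early side it holds because the late entry has not yet been reached. When a side is claimed, the preceding door of its corridor has been used before its outlet. Working backwards from $\tau_j$, we find a corridor of clause $j$ whose sides are all claimed.

This selects one occurrence per clause, and no two are complementary. So the formula is satisfiable, and Lemma 3 completes the reduction. □

Theorem 1 also has versions for heuristics and for other norms.

**Corollary 1.** *Let $H\ge0$ be a known $h_s$-Lipschitz heuristic that vanishes on $\mathcal G$ and is consistent: $C(s,a)\ge H(s)-H(T(s,a))$. Price each loose step at $\max\{M(x_i),H(s_i)-H(s_{i+1})\}$. The infimum price is a lower bound in every $(1,1)$-model for which $H$ is consistent. Conversely, every loose plan yields a complete plan costing at most its price, in a model for which $H$ is consistent. This model has transition constants $\lambda^*t_s,\lambda^*t_a$ and cost constants $\max\{c_s,h_s(1+\lambda^*t_s)\}$, $\max\{c_a,\lambda^*h_st_a\}$.*

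*Proof.* The first claim holds step by step. For the second, take $T'$ from the proof of Theorem 1, and let $C'(s,a)=\max\{M(s,a),H(s)-H(T'(s,a))\}$. This agrees with the samples and has the stated constants. A shortcut $(x_i,s_{j+1})$ costs at most the total price of steps $i,\dots,j$, since prices are non-negative and the differences of $H$ telescope. □

**Corollary 2.** *For arbitrary norms on states and actions, $B(10,1)\le W\le B(1,1)$.*

*Proof.* Only the extension step of Theorem 1 needs replacing. Shortcut with $\mu=3$. For an output pair $(x,y)$, let $r$ be the $\rho$-distance from $x$ to $Q$. By Lemma 1, $\|y-T(x)\|\le4r$, and the open $\rho$-balls of radius $r/2$ around these points are disjoint and miss $Q$. On each non-empty ball, put $T'=(1-\phi)T+\phi y$ with $\phi=1-2\rho(\cdot,x)/r$. Elsewhere put $T'=T$. On the ball $\|y-T\|\le9r/2$, so $T'$ has constant at most $1+(2/r)(9r/2)=10$ there. Since $T'$ is continuous, summing along line segments gives this constant on all of $X$. □

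## Concluding Remarks

Saw-tooth backups ignore the fact that one transition function acts throughout a plan. In the maximum norm, and over all dimensions, this fact is worth exactly a factor of $3+2\sqrt2$ in the Lipschitz constants. A planner whose constants are uncertain by that much cannot safely improve on the backup bound without more samples or more assumptions.

Our results concern complete plans and a given sample set. They do not say where to sample, and shortcuts do not preserve the length of a fixed-depth partial plan. The examples behind Theorems 3 and 4 have an action range that is small relative to the state space, and they sample states that forward search need not reach.

Unless P = NP, the best factor achievable in polynomial time, for $t_s>1$ and fixed $n\ge4$, lies between 3 and $3+2\sqrt2$. We have not determined it. The sharp constant in Theorem 1 also remains open for each fixed dimension, for the Euclidean norm, and for $t_s\le1$.

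## Appendix

*Proof (Lemma 3).* Write $t=t_s$. The system cycles through $K$ zones. Zone 0 is sparsely sampled, so a model may deviate there. The other zones are densely sampled. They amplify the deviation and convert it into the next position in the maze.

**The comb.** Let $E=\mathbb R\times\mathbb R^k$, with origin $o$, and let $\mathbf 1=(1,\dots,1)$. Put $b_i=10Ui$ and $Y_0=b_N+7U$. The *comb* consists of the base $\{(b,0):0\le b\le b_N\}$ and the teeth $\{(b_i,h\mathbf 1):0\le h\le U\}$. Identify height $h$ on tooth $i$ with $(b_i,h\mathbf 1)$, and the door $(i,v)$ with $(b_i,v)$.

Let $\zeta$ be the minimum of $\eta/4$ and half of each distance between distinct doors. For each door $d$, let $\pi_d:[0,\zeta]\to E$ run at constant speed from $o$, along the base and up a tooth, to the destination of $d$. Define
$$\Psi(e)=\begin{cases}\pi_d(\zeta-\|e-d\|)&\text{if }\|e-d\|<\zeta\text{ for a door }d,\\ o&\text{otherwise.}\end{cases}$$
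This map sends $E$ into the comb and is $(Y_0/\zeta)$-Lipschitz.

**The zones.** Let $K$ be the least positive integer with $t^{K-2}\ge Y_0/\zeta$ and $1+2\pi/K<t$. Put $Y=t^KY_0+1$. Rotation of the plane by $2\pi/K$ stretches the maximum norm by at most $1+2\pi/K$. So rational points $z_0,\dots,z_{K-1}$ near the vertices of a large enough regular polygon satisfy
$$\max\{\|z_{i+1}-z_{j+1}\|,\ 2tY\}\le t\big(\|z_i-z_j\|-2Y\big)\qquad(i\ne j),\tag{3}$$
with indices modulo $K$. Zone $j$ is the cube of radius $Y$ around $(z_j,o)$ in $\mathbb R^2\times E$.

The true transition ignores the action. In zone $j$ it is $(z,e)\mapsto(z_{j+1},f_j(e))$, where
$$f_0(b,w)=t(b,0),\qquad f_j(e)=te\quad(1\le j\le K-3),$$
$$f_{K-2}(e)=\Psi(e/t^{K-2}),\qquad f_{K-1}(e)=e.$$
Each $f_j$ is $t$-Lipschitz and has norm at most $tY$ on its zone. By (3), the transition is $t$-Lipschitz on the union of the zones. Extend it to a box $\mathcal S$ containing the zones and their images.

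If $\|e\|\le Y_0$ and $\|z-z_1\|\le tY_0$, then $T$ carries $(z,te)$ to $(z_{K-1},\Psi(e))$ in $K-2$ steps, and then to $(z_0,\Psi(e))$. This orbit stays in the zones, at distance at least 1 from their boundaries.

The starting state is $(z_0,\text{start})$. The cost and the goal are
$$C(s,a)=c_s\max\{0,1-\|s-(z_{K-1},o)\|\},$$
$$\mathcal G=\{(z,b,w):\|z-z_0\|<\tfrac14,\ |b|<\tfrac14,\ \|w\|<2\}.$$
The true system reaches $(z_0,o)\in\mathcal G$ in $K$ steps, so Assumption 1 holds.

**The samples.** Put $\varepsilon=7(t+t_a)\xi$ and $\omega=Kt^K\varepsilon$, where $\xi>0$ is chosen so that
$$\omega\le\eta/50,\qquad(\nu+1)(c_s+c_a)\xi\le c_s/8.$$
Let $\mathcal A=[0,\xi]$. Sample action 0 on a $\xi$-net of each of zones $1,\dots,K-1$, and on a $\xi$-net of $\{z_0\}\times\text{base}$. For fixed constants, $t^K=O(Y_0/\zeta)$. Hence $Y$ and $1/\xi$ can be taken polynomially bounded, and for fixed $k$ the samples can be listed in polynomial time.

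**Parts (a) and (b).** Represent a move from height $h$ through the door $(i,v)$ by the step
$$(z_0,(b_i,h\mathbf 1))\mapsto(z_1,t(b_i,v)),$$
followed by $K-1$ true steps, which end at the door's destination. If $\|v\|\le h$, the new step satisfies the $t$-Lipschitz inequality with each base sample, because
$$\max\{|b_i-b|,\|v\|\}\le\max\{|b_i-b|,h\}.$$
By (3), it also satisfies that inequality with $T$ on the other zones. Every destination is at distance at least 1 from $o$, so $C$, and hence $M$, vanishes along the way. A full run satisfying (R1) exactly thus gives a loose plan of price zero, proving (a).

If (R2) also holds exactly, the new steps on one tooth satisfy the inequality with each other. Those on different teeth do so because $|b_i-b_j|\ge10U\ge\|v-v'\|$. The new steps, the base samples and $T$ on zones $1,\dots,K-1$ therefore extend to one $t$-Lipschitz transition function. With the cost function $C$, this proves (b).

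**Part (c).** Take a $(\lambda,\nu)$-model $(T',C')$ with a complete plan of cost less than $c_s/2$, and cut the plan at its first entry into $\mathcal G$. We extract a run. On zones $1,\dots,K-1$, comparison with a nearest sample gives $\|T'-T\|\le\varepsilon$ and $|C'-C|\le c_s/8$ for every action.

Suppose the plan is within $\omega$ of $(z_0,p)$, where $p=(b,h\mathbf 1)$ is on the comb. Write its next state as $(z,te)$. Comparison with a base sample near $(z_0,(b,0))$ gives
$$\|(z,te)-(z_1,t(b,0))\|\le\lambda t(h+\omega)+\varepsilon.$$
Therefore $\|z-z_1\|\le7tU$ and
$$\|e-(b,0)\|\le\lambda h+7\omega\le7U.\tag{4}$$
Over the next $K-1$ steps, the distance $\Delta_j$ between the plan and the true orbit of $(z,te)$ satisfies $\Delta_0=0$ and $\Delta_{j+1}\le t\Delta_j+\varepsilon$. By induction it stays at most $\omega<1$, and the plan stays in the zones. The plan thus passes within $\omega$ of $(z_{K-1},\Psi(e))$, and then within $\omega$ of $(z_0,\Psi(e))$.

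Repeating this from $p_0=\text{start}$, we obtain points $e_j$ and comb points $p_{j+1}=\Psi(e_j)$. The goal lies in zone 0, so the plan ends near some $(z_0,p_{J+1})$, and the base coordinate of $p_{J+1}$ is below $\frac14+\omega$. If $p_{J+1}$ were on the base, the last step would cost at least $c_s(\frac34-2\omega-\frac18)>c_s/2$. So $p_{J+1}$ has positive height on tooth 0, and $e_J$ is within $\zeta$ of a door leading to the exit. Each earlier $e_j$ is also within $\zeta$ of a door. Otherwise $p_{j+1}=o$, and the plan would have entered $\mathcal G$ sooner.

Let $(i_j,v_j)$ be these doors, and let $h_j$ be the height of $p_j$. By (4),
$$\|v_j\|\le\lambda h_j+7\omega+\zeta\le\lambda h_j+\eta.$$
Since $\|v_j\|\ge1>\eta$, we have $h_j>0$, so $p_j$ is on a tooth. By (4) and the spacing of the teeth, it is tooth $i_j$. For $j\ge1$, the point $p_j$ lies on the path of the previous door, and so is at or below that door's destination. We have a run satisfying (R1).

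Finally, for two moves $j,l$ on the same tooth, the Lipschitz condition on $T'$ gives
$$t\|e_j-e_l\|\le\lambda t\big(|h_j-h_l|+2\omega\big)+\lambda t_a\xi.$$
Hence $\|v_j-v_l\|\le\lambda|h_j-h_l|+13\omega+2\zeta\le\lambda|h_j-h_l|+\eta$, which is (R2). □
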